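# The price of small semidefinite blocks in linearized robust counterparts of two-stage robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semidefinite linearized robust counterpart of a two-stage robust linear program with right-hand side uncertainty contains one large linear matrix inequality. Ardestani-Jaafari and Delage proposed to replace it with one small inequality per recourse constraint. We determine how much this can lose.

We assume that bounds on the dual recourse variables are known. We also assume a dual feasible vector whose distances to the lower and upper bounds are within a ratio $\omega$ of each other in every coordinate. Each model is measured by its shortfall from the optimistic value that this vector defines; for a cost-minimizing newsvendor, the shortfall is the bound on worst-case cost. In any dimension and for any compact convex uncertainty set, the small inequalities multiply the shortfall by at most the root $\kappa>1$ of $4\kappa^2(\kappa-1)(\kappa+\omega)=\omega(1+\omega)^2$. Under simple recourse the equation becomes $(\kappa-1)(e^{2\kappa}-1)=1+\omega$. For the optimal value of a multi-item newsvendor problem with nonnegative demands and no constraint on orders except nonnegativity, the factor is $\sqrt{1+\frac12\ln\omega}$. At $\omega=1$ these three factors are $1.2720\ldots$, $1.1996\ldots$ and $1$. All three are best possible, even for box uncertainty.

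**Keywords:** Two-stage adjustable robust optimization, linearized robust counterpart, doubly nonnegative relaxation, matrix completion, multi-item newsvendor

## 1 Introduction

In two-stage adjustable robust optimization (Ben-Tal et al. 2004), a decision $x$ is fixed first, and a recourse $y$ is chosen once an uncertain vector $\zeta$ has been observed. With right-hand side uncertainty, the problem is

$$\text{(ARO)}\qquad \underset{x\in\mathcal X}{\text{maximize}}\quad g(x):=c^\top x+\min_{\zeta\in\mathcal U}\ \max_y\{d^\top y : By\le r(x,\zeta)\},\tag{1}$$

where $\mathcal U\subset\mathbb R^{n_\zeta}$, the matrix $B$ has $m$ rows, and $r(x,\zeta):=\Psi(x)\zeta-Ax$ with $\Psi$ affine. Constant terms are obtained by fixing a coordinate of $x$ to one.

Dualizing the recourse gives a bilinear program in $\zeta$ and a price vector $\lambda$. Ardestani-Jaafari and Delage (2019) showed that its linearization is the affinely adjustable robust counterpart (AARC). They strengthened it with bounds on the prices (MLRC), and then with a linear matrix inequality of order $m+n_\zeta+1$ (SDP-LRC). They also showed that SDP-LRC is the standard semidefinite approximation of a copositive reformulation of the kind introduced by Xu and Burer (2018) and Hanasusanto and Kuhn (2018).

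Because the large inequality is expensive, they proposed to split it. We use their name SDP-LRC2 for the version in their Section 6, which has one block of order $n_\zeta+2$ for each price and extends a model of Ardestani-Jaafari and Delage (2016). In their newsvendor experiments, SDP-LRC was only slightly better than SDP-LRC2. The next example shows that the difference can be substantial.

**Example 1 (Multi-item newsvendor)** *Let $\tilde H$ be a $16\times16$ Hadamard matrix and $\mathcal U=[-1,1]^{16}$. There are 32 items, with demands $16\pm(\tilde H\zeta)_k$ for $k=1,\dots,16$. Each unsold unit costs 1 and each unit of unmet demand costs 4. The best bound on worst-case cost is 512 with AARC or MLRC, 256 with SDP-LRC2, and $64\sqrt{10}\approx202.4$ with SDP-LRC. These values are derived in Section 4.3.*

How large can the ratio between the last two bounds be, and does it grow with the size of the problem? To our knowledge, only their ordering was known.

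Exact completion theory does not settle the question. The blocks form an arrowhead pattern, which is chordal and therefore admits positive semidefinite completions (Grone et al. 1984). Here the completion must also satisfy sign constraints, and doubly nonnegative completions are guaranteed only for block-clique patterns (Drew and Johnson 1998). Gabl (2022, 2025), whose work is closest to ours, identifies this obstacle in stochastic quadratic programs and gives sufficient conditions for exactness. Quantitative results exist for other pairs of relaxations, such as the semidefinite cone and its relaxation by small principal submatrices (Blekherman et al. 2022), or the McCormick relaxation and the convex hull (Boland et al. 2017). Watanabe et al. (2026) characterize the graphs on which a semidefinite constraint strengthens the linearization of bilinear terms.

Our contributions are as follows. They concern the shortfall and the asymmetry $\omega$ defined under Assumptions 1–3 below.

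- For general recourse, we find the exact worst-case ratio $\kappa_1(\omega)$ between the shortfalls of SDP-LRC2 and SDP-LRC. It depends on neither the dimensions nor the uncertainty set. The value $\kappa_1(1)$ is the square root of the golden ratio, and $\kappa_1(\omega)\sim(\omega/2)^{2/3}$.
- For simple recourse, we find the exact ratio $\kappa_2(\omega)$, which grows like $\frac12\ln\omega$. The value $\kappa_2(1)$ solves $\kappa\tanh\kappa=1$.
- For newsvendor problems with nonnegative demands and unconstrained nonnegative orders, we find the exact ratio between optimal shortfalls for every set of critical ratios. It equals one when each item has equal overage and underage costs.
- All the guarantees hold for a cheaper model with no matrix of price products. They also hold for affine decision rules whose violations are penalized scenario by scenario.

Table 1: Worst-case ratio between the shortfalls of SDP-LRC2 and SDP-LRC.

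| $\omega$ | 1 | 2 | 4 | 9 | 19 | 99 |
|---|---|---|---|---|---|---|
| General recourse | 1.27 | 1.54 | 2.02 | 3.03 | 4.67 | 13.35 |
| Simple recourse | 1.20 | 1.26 | 1.36 | 1.51 | 1.70 | 2.21 |
| Newsvendor, unconstrained orders | 1 | 1.16 | 1.30 | 1.45 | 1.57 | 1.82 |

Section 2 presents the models and reduces their comparison to a completion problem. Section 3 treats general recourse, and Section 4 treats simple recourse and the newsvendor. Section 5 concludes.

## 2 The linearized models

We work under three assumptions.

**Assumption 1** *The set $\mathcal U$ is nonempty, compact and convex. We are given a compact convex set $\mathcal M$ of pairs $(\zeta,\Xi)$, with $\Xi$ symmetric, that contains $(\zeta,\zeta\zeta^\top)$ for every $\zeta\in\mathcal U$.*

Ardestani-Jaafari and Delage (2019) obtain $\mathcal M$ by linearizing products of the constraints that define $\mathcal U$. Our guarantees hold for any choice. Our worst-case instances use their choice with $\mathcal U=[-1,1]^N$, for which $\Xi_{ii}\le1$ on $\mathcal M$ and $(0,I)\in\mathcal M$.

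**Assumption 2** *There is a known $u>0$ such that, for all $x\in\mathcal X$ and $\zeta\in\mathcal U$, the recourse problem has a finite value and an optimal dual solution $\lambda\le u$.*

We rescale the rows so that $u=\mathbf 1$. With $\mathcal L:=\{\lambda\in[0,1]^m: B^\top\lambda=d\}$, duality gives

$$g(x)=c^\top x+\min_{\zeta\in\mathcal U,\ \lambda\in\mathcal L}\lambda^\top r(x,\zeta).$$

**Assumption 3** *A reference price $\alpha\in\mathcal L$ and a number $\omega\ge1$ satisfy $\frac1{1+\omega}\le\alpha_k\le\frac{\omega}{1+\omega}$ for all $k$.*

Such a pair exists whenever $\mathcal L$ meets the open unit cube. For the newsvendor, $\omega$ will be the largest ratio between the two unit costs of an item.

Let $\Delta$, $\Xi$ and $\Lambda$ stand for $\zeta\lambda^\top$, $\zeta\zeta^\top$ and $\lambda\lambda^\top$, with $\Xi$ and $\Lambda$ symmetric. Write $\Delta_k$ for column $k$ of $\Delta$. Every model minimizes

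$$F(x;\zeta,\lambda,\Delta):=c^\top x+\operatorname{tr}(\Psi(x)\Delta)-(Ax)^\top\lambda .$$

MLRC, with value $g_M(x)$, imposes

$$\zeta\in\mathcal U,\qquad\lambda\in\mathcal L,\qquad\Delta B=\zeta d^\top,\tag{2a}$$
$$\Delta_k\in\lambda_k\,\mathcal U,\qquad \zeta-\Delta_k\in(1-\lambda_k)\,\mathcal U\qquad\forall k.\tag{2b}$$

Both semidefinite models add $(\zeta,\Xi)\in\mathcal M$ and the McCormick constraints

$$\Lambda B=\lambda d^\top,\qquad\max(0,\lambda_k+\lambda_l-1)\le\Lambda_{kl}\le\min(\lambda_k,\lambda_l)\qquad\forall k,l.\tag{3}$$

SDP-LRC, with value $g_S(x)$, and SDP-LRC2, with value $g_2(x)$, then impose respectively

$$\begin{bmatrix}\Lambda&\Delta^\top&\lambda\\\Delta&\Xi&\zeta\\\lambda^\top&\zeta^\top&1\end{bmatrix}\succeq0\qquad\text{and}\qquad\begin{bmatrix}\Lambda_{kk}&\Delta_k^\top&\lambda_k\\\Delta_k&\Xi&\zeta\\\lambda_k&\zeta^\top&1\end{bmatrix}\succeq0\quad\forall k.\tag{4}$$

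We also introduce the *diagonal* model DLRC, with value $g_D(x)$. It consists of (2), $(\zeta,\Xi)\in\mathcal M$, and the small blocks of (4) with $\Lambda_{kk}$ replaced by $\lambda_k$. It has no variable $\Lambda$ and none of the $O(m^2)$ constraints (3). Its feasible set is compact. Since (3) gives $\Lambda_{kk}\le\lambda_k$,

$$g_M\le g_D\le g_2\le g_S\le g\le\bar g,\qquad\text{where}\quad\bar g(x):=c^\top x+\max_{\zeta\in\mathcal U}\alpha^\top r(x,\zeta).$$

The *shortfall* of a model is $W_\bullet(x):=\bar g(x)-g_\bullet(x)$. Thus $0\le W_S\le W_2\le W_D\le W_M$.

We will use the covariances $C:=\Delta-\zeta\lambda^\top$, $\Sigma:=\Xi-\zeta\zeta^\top$ and $V:=\Lambda-\lambda\lambda^\top$. Given (2a), we have $CB=0$, and (3) is equivalent to $VB=0$ together with

$$-\min\{\lambda_k\lambda_l,(1-\lambda_k)(1-\lambda_l)\}\le V_{kl}\le\min\{\lambda_k(1-\lambda_l),(1-\lambda_k)\lambda_l\}.\tag{5}$$

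All our guarantees come from moving the prices toward $\alpha$ until the small blocks can be completed.

**Lemma 1** *Let $(\zeta,\lambda,\Delta,\Xi)$ be feasible for DLRC, and let $G:=C^\top\Sigma^\dagger C$. Then $G\succeq0$, $GB=0$ and $G_{kk}\le\lambda_k(1-\lambda_k)$ for all $k$. Let $\tau\in[0,1]$ and $\lambda':=\alpha+\tau(\lambda-\alpha)$. If some symmetric $V'\succeq\tau^2G$ satisfies $V'B=0$ and (5) at $\lambda'$, then*

$$g_S(x)\le\tau F(x;\zeta,\lambda,\Delta)+(1-\tau)\bar g(x)\qquad\forall x\in\mathcal X.\tag{6}$$

*In particular, $W_D(x)\le W_S(x)/\tau$ if $\tau>0$ and the given point is optimal for DLRC at $x$.*

**Proof.** By Schur complements, block $k$ says that $\Sigma\succeq0$, that $C_k$ is in the range of $\Sigma$, and that $G_{kk}\le\lambda_k(1-\lambda_k)$. Also $GB=0$, because $CB=0$.

Let $\Delta':=\tau\Delta+(1-\tau)\zeta\alpha^\top$ and $\Lambda':=V'+\lambda'\lambda'^\top$. Constraints (2) are convex and hold at $(\zeta,\alpha,\zeta\alpha^\top)$, so they hold at $(\zeta,\lambda',\Delta')$. The pair $(\zeta,\Xi)$ is unchanged, and (3) holds by hypothesis. The new cross-covariance is $\tau C$, so the large inequality in (4) is equivalent to $V'\succeq\tau^2G$.

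The new point is therefore feasible for SDP-LRC. Its objective value is $\tau F(x;\zeta,\lambda,\Delta)+(1-\tau)(c^\top x+\alpha^\top r(x,\zeta))$, which gives (6). □

## 3 The price of small blocks under general recourse

### 3.1 A dimension-free guarantee

Let $\kappa_1(\omega)$ be the unique root $\kappa>1$ of

$$4\kappa^2(\kappa-1)(\kappa+\omega)=\omega(1+\omega)^2.\tag{7}$$

**Proposition 1** *Given Assumptions 1–3, $W_2(x)\le W_D(x)\le\kappa_1(\omega)\,W_S(x)$ for every $x\in\mathcal X$.*

**Proof.** Let $\tau:=1/\kappa_1(\omega)$ and $\rho:=(1-\tau)(1+\tau\omega)/\omega$. Equation (7) becomes $2\sqrt\rho=\tau^2(1+\omega)$. Take an optimal point of DLRC and set

$$V':=\tau^2G+\rho\,(\lambda-\alpha)(\lambda-\alpha)^\top .$$

Then $V'\succeq\tau^2G$ and $V'B=0$. By Lemma 1, it remains to verify (5) at $\lambda'$.

Each of the four inequalities in (5) says that the linearized product of two slacks is nonnegative. The first slack is $\lambda_k$ or $1-\lambda_k$, and the second is $\lambda_l$ or $1-\lambda_l$. Let $s$ and $\bar s$ be their values at $\alpha$, and write their values at $\lambda$ as $s(1+a)$ and $\bar s(1+b)$. Since $s,\bar s\ge1/(1+\omega)$, we have $a,b\in[-1,\omega]$ and

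$$G_{kk}/s^2\le(1+a)(1/s-1-a)\le(1+a)(\omega-a).$$

Likewise $G_{ll}/\bar s^2\le(1+b)(\omega-b)$. After division by $s\bar s$, the linearized product at $(\lambda',V')$ equals

$$Q(a,b)\pm\tau^2\frac{G_{kl}}{s\bar s},\qquad\text{where}\quad Q(a,b):=(1+\tau a)(1+\tau b)+\rho\,ab .$$

We have $\tau^2+\rho=(1+(\omega-1)\tau)/\omega$. Comparing coefficients and then applying the arithmetic–geometric mean inequality gives

$$\begin{aligned}Q(a,b)&=\frac{1}{1+\omega}\Big[\frac{1-\tau}{\omega}(\omega-a)(\omega-b)+(1+\tau\omega)(1+a)(1+b)\Big]\\&\ge\frac{2\sqrt\rho}{1+\omega}\sqrt{(1+a)(\omega-a)(1+b)(\omega-b)}.\end{aligned}\tag{8}$$

The coefficient of the square root is $\tau^2$. Since $G\succeq0$, the last expression is at least $\tau^2|G_{kl}|/(s\bar s)$. The product is therefore nonnegative. □

**Remark 1** *The proof of Lemma 1 allows $\bar g(x)$ to be replaced by $c^\top x+\alpha^\top r(x,\zeta^*)$, where $\zeta^*$ is the scenario returned by DLRC. Solving the small model thus brackets $g_S(x)$ from both sides.*

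### 3.2 The factor cannot be improved

For the lower bounds, it is convenient to view a solution as a linear functional $\langle\cdot\rangle$ on polynomials of degree at most two. It sends $1$ to $1$ and each monomial to the variable that represents it.

When $\mathcal U$ is a box, the linear constraints of the two semidefinite models say two things. First, $\langle\cdot\rangle$ vanishes on multiples of the equations $B^\top\lambda=d$. Second, it is nonnegative on the product of any two slacks. In SDP-LRC, moreover, $\|f\|:=\langle f^2\rangle^{1/2}$ is a Euclidean seminorm on affine functions.

**Proposition 2** *For every $\omega\ge1$ and $\kappa<\kappa_1(\omega)$, there is an instance satisfying Assumptions 1–3, with $\mathcal U$ a box and $\bar g=0$, in which $W_2(x)>\kappa\,W_S(x)$ for some $x\in\mathcal X$.*

**Proof.** *Constants.* Keep $\tau$ and $Q$ from the previous proof. Choose $a\in(-1,\omega)$ with $(1-\tau)(\omega-a)^2=\omega(1+\tau\omega)(1+a)^2$, and let $\sigma:=\sqrt{(1+a)(\omega-a)}$. Then (8) is an equality at $(a,a)$. Define

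$$q(t):=1+2at+a^2\,\frac{1+(\omega-1)t}{\omega},\qquad p:=\frac{q(0)-q(\tau)}{2q(\tau)} .$$

The function $q$ is affine, with $q(\tau)=Q(a,a)=\tau^2\sigma^2$ and $q(0)>0$. Hence $1+p>0$. Whenever $q(t)\ge0$,

$$pt+\frac{\sqrt{q(t)}}{\sigma}\le pt+\frac{q(t)+q(\tau)}{2\tau\sigma^2}=\tau(1+p).\tag{9}$$

*The instance.* Let $N$ be a power of 4, and let $H_0$ be an orthogonal matrix of order $\sqrt N$ with entries $\pm N^{-1/4}$. Put

$$E_1:=H_0\otimes I,\quad E_2:=I\otimes H_0,\quad E:=[E_1\ \ E_2],\quad O:=E_1^\top E_2,\quad H:=H_0\otimes H_0 .$$

All entries of these matrices are at most $N^{-1/4}$ in absolute value. Write $v_k^\top$ for row $k$ of $H$.

Fix $\varepsilon>0$. On $\theta=(\mu,w,\nu)\in\mathbb R\times\mathbb R^N\times\mathbb R^{2N}$, consider the linear forms

$$\omega\mu,\qquad\nu_i\quad(i\le2N),\qquad\ell_k^\pm:=a\mu\pm\sigma w_k+\varepsilon(E\nu)_k\quad(k\le N).$$

To each form $\ell$ we attach two prices, $(1+\ell)/(1+\omega)$ and $(\omega-\ell)/(1+\omega)$. As $\theta$ varies, the price vector ranges over an affine subspace, which we write as $\{B^\top\lambda=d\}$. Its nonnegative part is defined by $-1\le\ell\le\omega$ for every form, and it lies in the unit cube. Assumption 2 therefore holds. Assumption 3 holds with $\alpha$ equal to the image of $\theta=0$.

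Each form is a linear combination of its two prices, and the forms determine $\theta$. So $\theta$ is a linear function of $\lambda$ on this subspace. We can therefore take $\mathcal X$ to be a singleton, $c=0$ and $\mathcal U=[-1,1]^N$, and choose $r$ so that

$$-\lambda^\top r(x,\zeta)=p\mu+\frac1N\sum_k w_k\,v_k^\top\zeta .\tag{10}$$

Then $\bar g=0$, and each shortfall is the maximum of the linearization of (10). By the equality constraints, a solution is the same thing as a functional on quadratic polynomials in $(\zeta,\theta)$.

*A solution of SDP-LRC2.* Give $\mu$ mean 1, and give $w$, $\nu$ and $\zeta$ mean 0. Set $\Sigma=I$ and

$$\operatorname{Cov}(\zeta,w_k)=v_k,\qquad\operatorname{Cov}(\nu,\nu)=\frac{\sigma^2}{2\varepsilon^2}\begin{bmatrix}0&O\\O^\top&0\end{bmatrix},$$

with all other covariances of coordinates equal to zero. The last matrix is indefinite, which SDP-LRC2 permits. Orthogonality of $E_1$ and $E_2$ gives

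$$\operatorname{Cov}(\varepsilon E\nu,\varepsilon E\nu)=\sigma^2I,\qquad\operatorname{Cov}(\varepsilon E\nu,\nu)=\frac{\sigma^2}{2\varepsilon}E .$$

We check the products of slacks in three groups.

- The form $\omega\mu$ has mean $\omega$ and zero covariance with everything. Products involving its slacks are nonnegative.
- For fixed $k$, the forms $\ell_k^+$ and $\ell_k^-$ have mean $a$. Their variances and their mutual covariance all equal $\sigma^2=(1+a)(\omega-a)$. The products of their slacks are therefore $(1+a)^2+\sigma^2$, $(\omega-a)^2+\sigma^2$, or $0$.
- Every other product, apart from those between slacks of $\mathcal U$, has two factors with positive means that do not depend on $N$. Their covariance is $O(N^{-1/4})$ for fixed $\varepsilon$, so the product is nonnegative for large $N$.

The small blocks hold as well. Indeed, $\operatorname{Cov}(\zeta,\ell_k^\pm)=\pm\sigma v_k$ has squared length $\operatorname{Var}(\ell_k^\pm)$. The other forms have zero variance and zero covariance with $\zeta$. Evaluating (10) gives $W_2\ge1+p$.

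*A bound for SDP-LRC.* Take any feasible functional and let $t:=\langle\mu\rangle$. The product of the two slacks of $\omega\mu$ gives $\langle\mu^2\rangle\le(1+(\omega-1)t)/\omega$. Hence $\|1+a\mu\|^2\le q(t)$.

Similarly, $\|\nu_i\|^2\le\omega+(\omega-1)\langle\nu_i\rangle\le\omega^2$. As $E^\top E\preceq2I$, it follows that $\frac1N\sum_k\|(E\nu)_k\|^2\le4\omega^2$.

The constraint $\langle(1+\ell_k^+)(1+\ell_k^-)\rangle\ge0$ says that $\sigma\|w_k\|\le\|1+a\mu+\varepsilon(E\nu)_k\|$. The triangle inequality then gives

$$\Big(\frac1N\sum_k\|w_k\|^2\Big)^{1/2}\le\frac{\sqrt{q(t)}+2\varepsilon\omega}{\sigma}.$$

Finally, $\sum_k\|v_k^\top\zeta\|^2=\operatorname{tr}\Xi\le N$. By Cauchy–Schwarz and (9),

$$W_S\le\tau(1+p)+2\varepsilon\omega/\sigma .$$

Choosing $\varepsilon$ small and then $N$ large completes the proof. □

### 3.3 Relation to affine decision rules

Ardestani-Jaafari and Delage (2019) interpret MLRC as an affine rule whose constraint violations are bounded by an affine function and then penalized. They leave aside the corresponding interpretation of SDP-LRC. Suppose that the violations are instead charged exactly in each scenario, which gives

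$$g_A(x):=c^\top x+\sup_{y,Y}\ \min_{\zeta\in\mathcal U}\Big[d^\top(y+Y\zeta)-\mathbf 1^\top\big(B(y+Y\zeta)-r(x,\zeta)\big)^+\Big].$$

**Proposition 3** *Given Assumptions 1–3, $g_D\le g_A\le g$. Hence $\bar g-g_A\le\kappa_1(\omega)(\bar g-g_S)$ on $\mathcal X$.*

**Proof.** The bracket equals the minimum over $\lambda\in[0,1]^m$ of $\lambda^\top r(x,\zeta)+(d-B^\top\lambda)^\top(y+Y\zeta)$. Restricting $\lambda$ to $\mathcal L$ shows that $g_A\le g$.

Let $\mathcal T$ be the convex hull of the points $(\zeta,\lambda,\zeta\lambda^\top,\zeta\zeta^\top)$ with $\zeta\in\mathcal U$ and $\lambda\in[0,1]^m$. The inner minimization can be written as the minimization of an affine function over the compact set $\mathcal T$. By the minimax theorem, $g_A(x)$ is the minimum of $F$ over the points of $\mathcal T$ with $B^\top\lambda=d$ and $\Delta B=\zeta d^\top$. These points are feasible for DLRC, by convexity and because $\lambda_k^2\le\lambda_k$. Thus $g_D\le g_A$. □

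Up to the factor $\kappa_1(\omega)$, the bound of SDP-LRC is therefore attained by an affine rule in the penalized model. The sharper factors of the next section transfer to $g_A$ in the same way.

## 4 Simple recourse and the multi-item newsvendor problem

We say that the recourse is *simple* when it maximizes $\sum_{j=1}^n y_j$ and each $y_j$ has exactly two upper bounds, with no other constraints. The prices then come in pairs $(\lambda_j,1-\lambda_j)$, and we index only the first member of each pair.

The main example is the multi-item newsvendor. Item $j$ has margin $\pi_j$, overage cost $h_j>0$, underage cost $b_j>0$, and a demand $D_j(\zeta)$ that is affine in $\zeta$. The profit is

$$\sum_j\Big[\pi_jD_j(\zeta)-h_j(x_j-D_j(\zeta))^+-b_j(D_j(\zeta)-x_j)^+\Big].$$

Let $\lambda_j$ be the price of the underage piece, and let $\alpha_j:=h_j/(h_j+b_j)$. Then

$$\lambda^\top r(x,\zeta)=\sum_j\pi_jD_j(\zeta)-\sum_j(h_j+b_j)(\lambda_j-\alpha_j)(D_j(\zeta)-x_j).\tag{11}$$

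Assumption 3 holds with $\omega=\max_j\max(h_j/b_j,\,b_j/h_j)$. The value $\bar g=\max_{\zeta\in\mathcal U}\sum_j\pi_jD_j(\zeta)$ is the best profit under perfect information and does not depend on $x$. In the cost-minimizing version, $\pi=0$, and the shortfall of a model is its bound on worst-case cost.

### 4.1 Arbitrary first-stage decisions

Let $s(p):=\sqrt{p(1-p)}$. This semicircle underlies the bound of Scarf (1958); see Natarajan and Teo (2017) and Das et al. (2021) for related uses. The next lemma combines the classical Hoeffding–Fréchet couplings with a Cauchy–Schwarz argument of the type used by Moriguti (1953).

**Lemma 2** *Let the recourse be simple. Let $\Phi:[0,1]\to\mathbb R_+$ be absolutely continuous, with $\Phi(0)=0$, $\Phi(p)=\Phi(1-p)$ and $\int_0^1\Phi'^2\le1$. In the setting of Lemma 1, if $\tau s(\lambda_j)\le\Phi(\lambda'_j)$ for all $j$, then the required matrix $V'$ exists.*

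**Proof.** Complementary prices have opposite columns in $C$. It therefore suffices to construct an $n\times n$ matrix $V'\succeq\tau^2G$ that satisfies (5), with $G$ restricted to the first members of the pairs. The matrix $\left[\begin{smallmatrix}V'&-V'\\-V'&V'\end{smallmatrix}\right]$ then meets all the requirements.

Let $T$ be uniform on $[0,1]$, and define

$$\chi_j^+:=\mathbb 1\{T\le\lambda_j'\},\quad\chi_j^-:=\mathbb 1\{T\ge1-\lambda_j'\},\quad e_j:=\frac{\chi_j^++\chi_j^-}{2}-\lambda_j',\quad o_j:=\frac{\chi_j^+-\chi_j^-}{2}.$$

Under $T\mapsto1-T$, each $e_j$ is even and each $o_j$ is odd. Consequently,

$$\mathbb E[e_je_l]\pm\mathbb E[o_jo_l]=\operatorname{Cov}(\chi_j^+,\chi_l^\pm).\tag{12}$$

These two numbers are exactly the upper and lower bounds in (5) at $\lambda'$.

Let $f_j:=\Phi(\lambda_j')$ and $R_{jl}:=\tau^2G_{jl}/(f_jf_l)$. We set $R_{jl}:=0$ when $f_jf_l=0$, in which case $\tau^2G_{jl}=0$. Then $R\succeq0$ and $R_{jj}\le1$, so $|R_{jl}|\le1$. With $\circ$ denoting the entrywise product, put

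$$V':=\mathbb E[ee^\top]+R\circ\mathbb E[oo^\top].$$

By (12), $V'$ satisfies (5).

The function $\Phi'(T)$ is odd under the same reflection, so $\mathbb E[o_j\Phi'(T)]=f_j$. Cauchy–Schwarz and $\int\Phi'^2\le1$ give $\mathbb E[oo^\top]\succeq ff^\top$. By the Schur product theorem, $V'\succeq R\circ ff^\top=\tau^2G$. □

Let $\kappa_2(\omega)$ be the unique root $\kappa>1$ of

$$(\kappa-1)(e^{2\kappa}-1)=1+\omega.\tag{13}$$

**Proposition 4** *Given Assumptions 1–3 and simple recourse, $W_2(x)\le W_D(x)\le\kappa_2(\omega)\,W_S(x)$ for every $x\in\mathcal X$.*

**Proof.** Write $\kappa:=\kappa_2(\omega)$, $\tau:=1/\kappa$, $\alpha_0:=1/(1+\omega)$ and $\varrho:=\tau/2$. Let $p_2:=(1-\tau)\alpha_0+\varrho$, which is at most $\frac12$. Equation (13) says that $2(\kappa-1)\alpha_0=\coth\kappa-1$, so $p_2=\varrho\coth\kappa$.

Let $\mathcal S$ be the convex hull of the points $(0,0)$ and $(1,0)$ and of the two discs of radius $\varrho$ centered at $(p_2,0)$ and $(1-p_2,0)$. Let $\Phi$ be its upper boundary.

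Take an optimal point of DLRC. The point $(\lambda_j',\tau s(\lambda_j))$ lies on the circle of radius $\varrho$ centered at $((1-\tau)\alpha_j+\varrho,\,0)$. By Assumption 3, this center lies between $(p_2,0)$ and $(1-p_2,0)$. The point thus belongs to $\mathcal S$, which means that $\tau s(\lambda_j)\le\Phi(\lambda'_j)$.

On $[0,\frac12]$, the graph of $\Phi$ has three parts. It follows the tangent from the origin, of slope $\sinh\kappa$, up to $p_1:=p_2-\varrho\tanh\kappa=\varrho/(\sinh\kappa\cosh\kappa)$. It then follows the circle up to $p_2$, and is constant after that. Therefore

$$\int_0^{1/2}\Phi'^2=p_1\sinh^2\kappa+\int_0^{\varrho\tanh\kappa}\frac{t^2}{\varrho^2-t^2}\,dt=\varrho\tanh\kappa+\varrho(\kappa-\tanh\kappa)=\frac12 .$$

By symmetry $\int_0^1\Phi'^2=1$, and Lemmas 1 and 2 apply. □

### 4.2 Unconstrained orders

When the orders can be chosen freely, the optimal values are closer still. Let $a_1<\dots<a_K$ be the distinct values of $\min(\alpha_j,1-\alpha_j)$. With $a_0:=0$, define

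$$\kappa_3:=\Big(2\sum_{i=1}^K\frac{(s(a_i)-s(a_{i-1}))^2}{a_i-a_{i-1}}\Big)^{1/2}.$$

If $K=1$, then $\kappa_3=\sqrt{2(1-a_1)}<\sqrt2$. In general, $s'(p)^2=\frac{1}{4p(1-p)}-1$ and $\omega=(1-a_1)/a_1$, so Cauchy–Schwarz gives

$$1\le2(1-a_1)\le\kappa_3^2\le2(1-a_1)+2\int_{a_1}^{1/2}s'^2=1+\tfrac12\ln\omega.\tag{14}$$

The upper bound is approached as the $a_i$ fill the interval $[a_1,\frac12]$.

**Proposition 5** *Consider a newsvendor problem that satisfies Assumption 1, with $\mathcal X=\mathbb R^n_+$ and demands that are nonnegative on $\mathcal U$. Then*

$$\inf_xW_2(x)\le\inf_xW_D(x)\le\kappa_3\inf_xW_S(x).$$

*In particular, if $h_j=b_j$ for all $j$, then DLRC, SDP-LRC2 and SDP-LRC have the same optimal value.*

**Proof.** By (11), the coefficient of $x_j$ in $F$ is $(h_j+b_j)(\lambda_j-\alpha_j)$. By the minimax theorem, $\sup_xg_D(x)$ is the minimum of $F(0;\cdot)$ over the DLRC solutions with $\lambda_j\le\alpha_j$ for all $j$.

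Suppose that a minimizer has $\lambda_j<\alpha_j$. Move $(\lambda_j,\Delta_j)$ toward $(1,\zeta)$ until $\lambda_j=\alpha_j$, adjusting the complementary price accordingly. For fixed $(\zeta,\Xi)$, the constraints of DLRC are convex and separate across items, and they hold at $(1,\zeta)$. The point therefore stays feasible. By (2b) and the nonnegativity of demand, $\langle(1-\lambda_j)D_j\rangle\ge0$, so $F(0;\cdot)$ does not increase.

We may thus assume that $\lambda=\alpha$. At this point, $F(x;\cdot)$ equals $\sup_x g_D(x)$ for every $x$.

Let $\tau:=1/\kappa_3$. Let $\Phi$ be $\tau$ times the piecewise linear interpolant of $s$ at $0$, at $1$, and at all the points $a_i$ and $1-a_i$. Then $\int_0^1\Phi'^2=1$, $\lambda'=\alpha$ and $\Phi(\alpha_j)=\tau s(\alpha_j)$. Lemma 2 and (6) give $\sup_xg_S\le\tau\sup_xg_D+(1-\tau)\bar g$, which is the claim. If $h_j=b_j$ for all $j$, then $\kappa_3=1$. □

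### 4.3 Worst-case instances

One family shows that both factors are exact. Fix weights $w_1,\dots,w_K>0$ and numbers $a_1,\dots,a_K\in(0,\frac12]$, which need not be distinct here. Let $\mathcal U=[-1,1]^N$, let $H$ and $v_k$ be as in Section 3.2, and write $z_k:=v_k^\top\zeta$.

There is one item for each triple $(k,i,\pm)$ with $k\le N$ and $i\le K$. It has

$$\text{demand }\sqrt N\pm z_k\ge0,\qquad\pi=0,\qquad h=\frac{w_ia_i}{N},\qquad b=\frac{w_i(1-a_i)}{N}.$$

Let $\psi_i:=w_i+\dots+w_K$ and $\psi_{K+1}:=0$. For $t\in\mathbb R^K_+$, let $x^t$ order $\sqrt N+t_i$ units of every item $(k,i,\pm)$.

**Lemma 3** *(a) If $\beta>0$ and $t_i=(\psi_i+\psi_{i+1})/(2\beta)$ for all $i$, then*

$$W_S(x^t)\le\frac\beta2+2\sum_iw_ia_it_i .$$

*(b) If $l_1,\dots,l_K\in(0,1)$ and $s(l_i)\le\sqrt N\min(l_i,1-l_i)$ for all $i$, then*

$$W_2(x^t)\ge2\sum_iw_i\big[s(l_i)-(l_i-a_i)t_i\big].$$

*When $l_i=a_i$ for all $i$, this last bound holds for every order vector.*

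**Proof.** (a) Let $S_k:=\sum_iw_i(\lambda_{ki}^+-\lambda_{ki}^-)$. By (11), the shortfall at $x^t$ is the maximum of

$$\frac1N\sum_k\Big\langle S_kz_k-\sum_iw_it_i\big(\lambda_{ki}^++\lambda_{ki}^--2a_i\big)\Big\rangle.\tag{15}$$

By (3), the linearized product of two prices is nonnegative and is at most the mean of either one. We drop the products with opposite signs and bound each remaining product using the smaller index $i$. This gives

$$\langle S_k^2\rangle\le\sum_i(\psi_i^2-\psi_{i+1}^2)\langle\lambda_{ki}^++\lambda_{ki}^-\rangle=2\beta\sum_iw_it_i\langle\lambda_{ki}^++\lambda_{ki}^-\rangle .$$

The large matrix inequality gives $\langle S_kz_k\rangle\le\langle S_k^2\rangle/(2\beta)+\beta\langle z_k^2\rangle/2$. Substituting in (15) and using $\sum_k\langle z_k^2\rangle\le N$ proves (a).

(b) Take $\zeta=0$ and $\Xi=I$. Give item $(k,i,\pm)$ the price $l_i$ and the column $\pm s(l_i)v_k$ of $\Delta$. Let $V$ be diagonal on the items, with entries $s(l_i)^2$, and extend it to complementary prices as in Lemma 2. Then (5) and the small blocks hold. The entries of $v_k$ are $\pm N^{-1/2}$, so (2b) follows from the condition on $N$. Evaluating (15) gives the bound. If $l=a$, then (11) shows that the objective does not depend on the orders. □

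**Proposition 6** *The following hold for cost-minimizing newsvendor problems with $\mathcal U$ a box.*

1. *For every $\omega\ge1$ and $\kappa<\kappa_2(\omega)$, there is an instance with $b_j/h_j=\omega$ for all $j$, and an order vector $x$, such that $W_2(x)>\kappa W_S(x)$.*
2. *For all $0<a_1<\dots<a_K\le\frac12$, there is an instance as in Proposition 5, with these values, in which $\inf_xW_2=\kappa_3^2$ and $\inf_xW_S=\kappa_3$.*

**Proof.** For the first claim, write $\kappa_2$ for $\kappa_2(\omega)$ and put $T:=\sinh\kappa_2$ and $\alpha_0:=1/(1+\omega)$. Take $a_i=\alpha_0$, $w_i=T/K$ and $\beta=1$. The $t_i$ are then the midpoints of a uniform partition of $[0,T]$, and Lemma 3(a) gives $W_S(x^t)\le\frac12+\alpha_0T^2$.

In Lemma 3(b), take $l_i=\frac12\big(1-t_i/\sqrt{1+t_i^2}\big)$ and $N$ large. Then

$$W_2(x^t)\ge\sum_iw_i\Big(\sqrt{1+t_i^2}-t_i\Big)+\alpha_0T^2\ \xrightarrow[K\to\infty]{}\ \frac{\kappa_2+e^{-\kappa_2}\sinh\kappa_2}{2}+\alpha_0T^2 .$$

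By (13), $e^{-\kappa_2}\sinh\kappa_2=2(\kappa_2-1)\alpha_0T^2$. The limit is therefore $\kappa_2(\frac12+\alpha_0T^2)$, which proves the claim.

For the second claim, take $\psi_i=(s(a_i)-s(a_{i-1}))/(a_i-a_{i-1})$. These slopes are positive and strictly decreasing, so the weights $w_i=\psi_i-\psi_{i+1}$ are positive. Summation by parts gives

$$2\sum_iw_is(a_i)=2\sum_i\psi_i^2(a_i-a_{i-1})=2\sum_i(\psi_i^2-\psi_{i+1}^2)a_i=\kappa_3^2 .$$

For $N\ge(1-a_1)/a_1$, Lemma 3(b) with $l=a$ yields $\inf_xW_2\ge\kappa_3^2$. Lemma 3(a) with $\beta=\kappa_3$ yields $\inf_xW_S\le\kappa_3/2+\kappa_3/2=\kappa_3$. By Proposition 5, both inequalities are equalities. □

**Remark 2** *No dimension-free factor exists for MLRC. In the same family, take $\zeta=0$ and $\lambda=\alpha$, and give item $(k,i,\pm)$ the column $\pm a_i\sqrt N\,v_k$ of $\Delta$. This point satisfies (2), so $W_M(x)\ge2\sqrt N\sum_iw_ia_i$ for every $x$. The bound of Lemma 3(a), by contrast, does not depend on $N$.*

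Example 1 is the instance of Proposition 6(2) with $K=1$, $a_1=\frac15$ and $N=16$, after multiplying the unit costs by 40 and the demands by 4. Here $\kappa_3^2=\frac85$, so the two semidefinite bounds are $160\kappa_3^2=256$ and $160\kappa_3=64\sqrt{10}$. Remark 2 shows that the bound of MLRC is at least 512. AARC attains this value by ordering 32 units of every item, since the cost is then affine in $\zeta$ and identically equal to 512.

## 5 Conclusions

We determined the worst-case loss from splitting the semidefinite constraint of SDP-LRC into one block per price. Measured by the shortfall, the loss is governed by the asymmetry $\omega$ of the prices and is independent of the problem size. For a cost-minimizing newsvendor with unconstrained orders and service levels between 5% and 95%, the bound of the small model is within a factor $1.58$ of that of SDP-LRC. No such constant exists for AARC or MLRC.

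Two limitations should be kept in mind. Our results compare conservative approximations with each other, and do not bound their distance to the exact value of (1). They also concern shortfalls, so the relative effect on a profit close to zero can be much larger. We leave open the exact factors for blocks that contain several prices each.
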